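\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\mh}{\hat{m}}
\newcommand{\Err}{\mathrm{Err}}

\title{Universal Regression Estimation from an Individual Stable Sequence with Finitely Many Guesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limiting regression function $m$ of an individual stable sequence, or of an ergodic process, cannot be estimated consistently without prior restrictions. We show that what the data fail to reveal is essentially one number, the fraction of the variance that $m$ explains.

For every $L$, a simple scheme produces $L$ histograms, the best of which has limiting squared $L_2$ error at most $\sigma^2/L$, where $\sigma^2$ is the variance of the bounded responses. Nothing is assumed about $m$, the distribution of the covariate, or the rate at which averages converge. The factor $1/L$ is optimal for every $L$, even for ergodic binary responses. More generally, we determine every continuous error bound, as a function of the explained fraction, that $L$ estimates can guarantee. If the distribution of the covariate is known, the optimal factor is $1/(4L)$.

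Adding $k$ independent observations to the sequence makes the optimal error of order $1/(kL)$. In particular, a single estimate then attains the parametric rate uniformly over all measurable regression functions. We also find the optimal accuracy for several independent records of an ergodic process.
\end{abstract}

\section{Introduction}

A numerical sequence $(x_1,y_1),(x_2,y_2),\ldots$ whose averages over intervals converge determines a limiting distribution $\mu$ and a limiting regression function $m$. Morvai, Kulkarni and Nobel \cite{MKN} called such sequences stable, and asked whether $m$ can be recovered in $L_2(\mu)$ from their initial segments. They proposed a histogram scheme for the case where a bound on the variation of $m$ is known. They also proved that no scheme is consistent when the variation is known only to be finite.

Related work follows the same division. Positive results restrict the unknown function in advance, by a variation bound \cite{NMK}, by a Lipschitz constant \cite{YGKM}, or by membership in a class that obeys a uniform ergodic theorem \cite{AN10,vH}. Without restrictions, neither densities \cite{AN98} nor regression functions \cite{N99} can be estimated consistently from ergodic data. Sequential prediction remains possible \cite{H22}, but it controls the average loss along the sequence, and does not supply a function close to $m$.

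These theorems do not say how much of an arbitrary $m$ can be learned. Since the possible regression functions form a non-compact set, one might expect the missing information to be infinite dimensional. We show that it is one dimensional. Take the coarsest histograms whose coefficients of determination reach
\[
0,\ \frac1L,\ \ldots,\ \frac{L-1}{L}.
\]
For every stable sequence with bounded responses, the best of these has limiting squared error at most a fraction $1/L$ of the variance. No $L$ estimates, however constructed, can guarantee a smaller fraction. Indeed, with suitable thresholds these histograms match every guarantee of the kind considered in Theorem \ref{t1}. The remaining unknown can be found at the parametric rate from a small independent sample. This is so although the sequence alone does not permit consistency, and the sample alone permits no uniform rate \cite[Chapter 3]{GKKW}.

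Several of the ideas have counterparts elsewhere. Lists of answers, and their reduction by a few trusted observations, are studied by Charikar, Steinhardt and Valiant \cite{CSV}, who assume that a fixed fraction of the data is an independent sample. Teams of learners appear in inductive inference \cite{Smith}. The list regression of \cite{PS} concerns independent data and a separate list of values at each point. Regression from independent trajectories is studied for linear models in \cite{TFS}.

Stopping at a prescribed residual is Morozov's discrepancy principle \cite{Mor}, and Bakushinskii \cite{Bak} showed that knowledge of the noise level is indispensable in ill-posed problems. Bounding the number of substantial refinements by a variance is the energy increment argument \cite{Tao}, which is akin to the Szlenk index \cite{Sz}. Our lower bounds develop the Rademacher example of \cite{MKN}. They use a category argument, modelled on the locking sequences of \cite{BB}, in place of the cutting and stacking of \cite{AN98}. We know of no earlier determination of the error attainable by lists for stable or ergodic data.

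Section 2 fixes the setting and Section 3 states the results. Sections 4 to 7 contain the proofs.

\section{The Deterministic Setting}

Throughout, $x_i\in\R$ and $y_i\in[0,1]$. Put
\[
\hmu_n(A)=\frac1n\sum_{i=1}^n I\{x_i\in A\},\qquad
\hnu_n(A)=\frac1n\sum_{i=1}^n y_iI\{x_i\in A\}.
\]
For a probability measure $\mu$ and a $\mu$-integrable function $m$, let $\nu(A)=\int_A m\,d\mu$. As in \cite{MKN}, the sequence is {\em stable}, with limiting distribution $\mu$ and limiting regression $m$, if
\[
\hmu_n(A)\to\mu(A)\quad\mbox{and}\quad\hnu_n(A)\to\nu(A)
\]
whenever $A$ is a half-line $(-\infty,t]$ or a single point. Almost every path of a stationary ergodic process $\{(X_i,Y_i)\}$ is stable, with $\mu$ the law of $X_1$ and $m(x)=E(Y_1|X_1=x)$ \cite[Proposition 1]{MKN}. We write $\|\cdot\|$ for the norm of $L_2(\mu)$, and $\lambda$ for the uniform distribution on $[0,1]$.

Let $\pi_0=\{\R\}$. For $r\ge1$, let $\pi_r$ consist of the intervals $(i2^{-r},(i+1)2^{-r}]$ contained in $(-r,r]$, together with the two remaining half-lines. These finite partitions are nested and generate the Borel sets. Let $m_r$ be the conditional expectation of $m$ given $\pi_r$ under $\mu$, taken to be zero on null cells. Define
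\begin{align}
\delta_n(r)&=\sum_{A\in\pi_r}\Big(|\hmu_n(A)-\mu(A)|+|\hnu_n(A)-\nu(A)|\Big),\nonumber\\
a_n&=\min_{0\le r\le n}\Big(\|m_r-m\|^2+4\delta_n(r)\Big).\label{an}
\end{align}
These quantities enter the error bounds, but no scheme uses them.

\begin{prop}\label{p1}
For a stable sequence, $0\le m\le1$ almost everywhere, $\delta_n(r)\to0$ for each $r$, and $a_n\to0$.
\end{prop}

\noindent{\bf Proof:} Stability gives convergence on every cell, except possibly for $\hnu_n$ on the cell that is unbounded to the right. There it follows on letting $T\to\infty$ in $0\le\hnu_n(T,\infty)\le\hmu_n(T,\infty)\to\mu(T,\infty)$. Thus $\delta_n(r)\to0$, and $0\le m_r\le1$. Martingale convergence gives $0\le m\le1$ and $\|m_r-m\|\to0$, whence $a_n\to0$. $\Box$

\medskip
A {\em scheme of size $L$} produces, for each $n$, at most $L$ functions $\phi_{n,j}(x)$ that are jointly Borel in $x$ and the data. We call them guesses. The error of the scheme is
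\[
\Err_n=\min_j\|\phi_{n,j}-m\|^2 .
\]
The minimum is outside the integral, so one entire function must be accurate.

Let $\bar y_n$ be the mean of $y_1,\ldots,y_n$, and let $s_n^2=n^{-1}\sum_{i\le n}(y_i-\bar y_n)^2$. For binary stable sequences, and for almost all ergodic paths, $s_n^2$ has a limit $\sigma^2$. When this limit exists and is positive, the {\em explained fraction} is
\[
\rho=\|m-m_0\|^2/\sigma^2\in[0,1].
\]
For a process, $\sigma^2(1-\rho)$ is the least mean squared error in predicting $Y_1$ from $X_1$.

Call a stationary ergodic process {\em elementary} if $Y_1$ is binary and non-constant, $X_1\in[0,1]$, and both the density of $X_1$ and the regression function are step functions with finitely many steps. All our lower bounds come from such processes.

\section{Statement of Principal Results}

Fix $n$. For $0\le r\le n$, let $\mh_r$ be the histogram equal to $\hnu_n(A)/\hmu_n(A)$ on each cell $A\in\pi_r$ containing data, and to $\bar y_n$ on the other cells. Its explained variance is
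\[
e_r=\int(\mh_r-\bar y_n)^2\,d\hmu_n .
\]
The numbers $e_r$ are non-decreasing, start at $e_0=0$, and do not exceed $s_n^2$. For real $t$, let $g_t$ be the first histogram $\mh_r$ with $e_r\ge t$, or $\mh_0$ if there is none.

\begin{thm}\label{t1}
Let $L\ge1$ and let $\psi:[0,1]\to[0,\infty)$ be continuous. The following are equivalent.
\begin{enumerate}
\item[(i)] Some scheme of size $L$ satisfies
\[
\limsup_{n\to\infty}\Err_n\le\sigma^2\psi(\rho)
\]
for every stable sequence with $s_n^2\to\sigma^2>0$.
\item[(ii)] Some scheme of size $L$ satisfies $P\{\Err_n>\sigma^2\psi(\rho)+\epsilon\}\to0$ for every $\epsilon>0$ and every elementary process.
\item[(iii)] There are $t_1,\ldots,t_L\in[0,1]$ such that each $\rho\in[0,1]$ satisfies $t_j\le\rho\le t_j+\psi(\rho)$ for some $j$.
\end{enumerate}
When (iii) holds, the histograms $g_t$ with $t=t_1s_n^2,\ldots,t_Ls_n^2$ satisfy (i).
\end{thm}

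\begin{cor}\label{c1}
Let $\alpha,\beta\ge0$. A scheme of size $L$ can guarantee the limiting error $\alpha\sigma^2(1-\rho)+\beta\sigma^2$ if and only if
\[
\beta\ \ge\ \frac{1}{1+(1+\alpha)+\cdots+(1+\alpha)^{L-1}} .
\]
In particular, the least fraction of the variance that can be guaranteed is exactly $1/L$.
\end{cor}

\noindent{\bf Remark 1.} With one guess, nothing improves on the sample mean in the worst case. With $L$ guesses and $\alpha=1$, the limiting prediction error of the best guess is at most twice the optimum plus $\sigma^2/(2^L-1)$.

\medskip
\noindent{\bf Remark 2.} For $t_j=(j-1)/L$, inequality (\ref{key}) below gives
\[
\Err_n\le s_n^2/L+a_n\qquad\mbox{for every } n,
\]
whether or not $s_n^2$ converges. The scheme commutes with affine changes of the responses, so it applies to all bounded responses without knowledge of the bound.

\medskip
Knowledge of the limiting distribution is worth a factor of exactly four.

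\begin{thm}\label{t2}
For each $\mu$ and $L$ there is a scheme of size $L$ such that
\[
\limsup_{n\to\infty}\Err_n\le\frac1{4L}\limsup_{n\to\infty}s_n^2
\]
for every stable sequence with limiting distribution $\mu$. Conversely, for every scheme of size $L$ there is an elementary process with $\mu=\lambda$ and $\sigma^2=1/4$ such that
\[
\limsup_{n\to\infty}P\{\Err_n\ge\sigma^2/(4L)\}>0 .
\]
Hence $\limsup_n\Err_n\ge\sigma^2/(4L)$ for some stable sequence with $\mu=\lambda$.
\end{thm}

For $L=1$ the second part is a sharp form, for Borel schemes, of Theorem 2 of \cite{MKN} and of the regression result of \cite{N99}.

Suppose next that, besides the sequence, we have $k\ge1$ independent pairs $(X_i',Y_i')$, with $X_i'$ distributed as $\mu$, $Y_i'\in[0,1]$ and $E(Y_i'|X_i')=m(X_i')$. Let ${\cal R}$ consist of $0$ and those $1\le r\le n$ for which $\lfloor ke_r\rfloor>\lfloor ke_{r-1}\rfloor$. Let $\hat r$ be the first element of ${\cal R}$ that minimizes
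\begin{equation}\label{crit}
\frac1k\sum_{i=1}^k\big(Y_i'-\mh_r(X_i')\big)^2+\frac{e_r}2 .
\end{equation}
With $M=\lceil L/2\rceil$, take as guesses the histograms $g_t$ at the $2M-1\le L$ levels
\begin{equation}\label{levels}
t=e_{\hat r}\pm\frac{256}k\log\frac Mj,\qquad j=1,\ldots,M.
\end{equation}
The choice $j=M$ gives $\mh_{\hat r}$, which is the only guess when $L=1$.

\begin{thm}\label{t3}
There is an absolute constant $C$ such that, for every stable sequence and all $n,k,L\ge1$, this scheme satisfies
\[
E\,\Err_n\le C\Big(\frac1{kL}+a_n\Big),
\]
the expectation being over the $k$ pairs. Thus $\limsup_nE\,\Err_n\le C/(kL)$.

Conversely, for every scheme of size $L$ that uses $k$ such pairs, there is a stable sequence for which
\[
\limsup_{n\to\infty}E\,\Err_n\ge\frac1{256\,kL}.
\]
Here one may take $\mu=\lambda$, all responses binary, and $m$ a step function.
\end{thm}

Finally, suppose that $K\ge2$ independent copies of a stationary ergodic process, called records, are observed up to time $n$. If $\mu$ is unknown, a whole additional record is worth no more, up to a constant, than one of its terms. If $\mu$ is known, it is worth much more.

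\begin{thm}\label{t4}
(a) Some scheme of size $L$ satisfies $\limsup_nE\,\Err_n\le2C/(KL)$ for every stationary ergodic process. For every scheme of size $L$ there is an elementary process with
\[
\limsup_{n\to\infty}P\Big\{\Err_n\ge\frac1{256\,KL}\Big\}\ge\frac38 .
\]
(b) Let $0<\epsilon<1/(16L)$ and $\kappa=1/(1+4\sqrt{L\epsilon})$. Then
\[
\frac{\kappa^K}{L+1}\ \le\ \inf\,\sup\,\limsup_{n\to\infty}P\{\Err_n>\epsilon\}\ \le\ \kappa^{K-1},
\]
where the infimum is over schemes of size $L$ and the supremum is over stationary ergodic processes with $\mu=\lambda$. The upper bound holds for any known $\mu$.
\end{thm}

Part (b) gives the exact exponent in $K$. For fixed $L$ and a fixed small probability of failure, the attainable squared error is of order $K^{-2}$.

\medskip
\noindent{\bf Remark 3.} The upper bounds use only convergence on the cells of a nested, generating sequence of finite partitions. With stability understood in this sense, they hold for covariates in $\R^d$ or in any standard Borel space. The covariate may, for example, be the infinite past of a time series.

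\section{Proof of Theorem \ref{t1}}

Let $r^*$ attain the minimum in (\ref{an}), and put $e^*=e_{r^*}$. The first lemma says that the errors of all histograms up to resolution $r^*$ are determined, to within $a_n$, by the single unknown number $e^*$.

\begin{lem}\label{l1}
For $0\le r\le r^*$,
\begin{equation}\label{two}
\Big|\,\|\mh_r-m\|^2-(e^*-e_r)\Big|\le a_n .
\end{equation}
Consequently,
\begin{equation}\label{key}
\|g_t-m\|^2\le e^*-t+a_n\qquad\mbox{for all } t\le e^* .
\end{equation}
\end{lem}

\noindent{\bf Proof:} Write $\delta=\delta_n(r^*)$ and
\[
G(f)=2\int f\,d\nu-\int f^2d\mu=\|m\|^2-\|f-m\|^2 .
\]
Define $\hat G$ by the same integrals with $\hnu_n$ and $\hmu_n$. On the class of $\pi_{r^*}$-measurable functions with values in $[0,1]$ we have $|G-\hat G|\le2\delta$. On this class $G$ is maximized by $m_{r^*}$, and $\hat G$ by $\mh_{r^*}$. Moreover $\hat G(\mh_r)=e_r+\bar y_n^2$. Hence, for $r\le r^*$,
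\[
|G(m_{r^*})-e^*-\bar y_n^2|\le2\delta,\qquad |G(\mh_r)-e_r-\bar y_n^2|\le2\delta .
\]
Since $\|\mh_r-m\|^2=\|m_{r^*}-m\|^2+G(m_{r^*})-G(\mh_r)$, this proves (\ref{two}). If $t\le e^*$, then $g_t=\mh_r$ for some $r\le r^*$ with $e_r\ge t$, and (\ref{key}) follows. $\Box$

\medskip
We now prepare the lemma behind all the lower bounds. A {\em pattern} consists of
\begin{itemize}
\item integers $D,N\ge1$ and $b\ge2$;
\item a finite-valued random variable $W$, and functions $V\in\{0,\ldots,N-1\}$ and $Y\in\{0,1\}$ of $W$, with $Y$ non-constant;
\item a finite-valued random variable $S$ with a distinguished value $0$, of probability $p>0$;
\item probability vectors $q_d(\cdot\,|w,s)$ on $\{0,\ldots,b-1\}$, for $1\le d\le D$, such that
\begin{equation}\label{mask}
E\prod_{d=1}^Dq_d(z_d|w,S)=b^{-D}\qquad\mbox{for all } w,z_1,\ldots,z_D .
\end{equation}
\end{itemize}
Thus $D$ digits may carry information about $W$ when $S=0$, but they carry none when $S$ is averaged out.

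A {\em chain} is a sequence $J=(j_1<\cdots<j_d)$ of positive integers, with $0\le d\le D$. Its initial segments are $J_0=\emptyset,J_1,\ldots,J_d$. Let $P_J$ be the law of $(X,Y)$, where
\begin{equation}\label{X}
X=\frac1N\Big(V+\sum_{j\ge1}\xi_jb^{-j}\Big)
\end{equation}
and the digits $\xi_j$ are conditionally independent given $W$. The marked digit $\xi_{j_c}$ has conditional law $q_c(\cdot\,|W,0)$ for $c\le d$, and all other digits are uniform. Let $\mu_J$ and $m_J$ be the covariate distribution and regression function of $P_J$. The density of $\mu_J$ and the function $m_J$ depend only on $V$ and the marked digits. Hence every stationary ergodic process with marginal law $P_J$ is elementary.

\begin{lem}\label{l2}
Fix a pattern, $K\ge1$ and $v>0$. For each chain $J$ and each $n$, let $F_{J,n}$ be a Borel set of arrays of $K$ records of length $n$. Suppose that, for every chain $J$ of length $D$ and every $n$, each array lies in at least $v(D+1)$ of the sets $F_{J_0,n},\ldots,F_{J_D,n}$. Then for every $c_0<vp^K$ there are a chain $J$ and a stationary ergodic process with marginal law $P_J$ such that, for $K$ independent records of the process,
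\[
\limsup_{n\to\infty}P(F_{J,n})\ge c_0 .
\]
\end{lem}

\noindent{\bf Proof:} {\em A family of processes.} A label is a tuple $\gamma=(\gamma_1,\ldots,\gamma_D,t)$ of positive integers with $\gamma_1<\cdots<\gamma_D$. For each label, let $S^\gamma_1,S^\gamma_2,\ldots$ be the stationary Markov chain that, at each step, is redrawn from the law of $S$ with probability $1/t$ and otherwise keeps its value. Let $W_1,W_2,\ldots$ be copies of $W$, and let $U_{j,i}$, $j,i\ge1$, be uniform on $[0,1]$. All these Markov chains and variables are independent of one another.

Let $\Gamma_j$ be the countable set of pairs $(d,\gamma)$ with $1\le d\le D$ and $\gamma_d=j$. Give $\Theta=\prod_j\Gamma_j$ the product of the discrete topologies. It is a Polish space. For $\theta\in\Theta$ and a chain $J$, generate the digit $\xi_{j,i}$ from $U_{j,i}$ by the quantile function of
\[
\begin{cases}
q_c(\cdot\,|W_i,0)&\mbox{if $j$ is the $c$'th entry of $J$,}\\
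q_d(\cdot\,|W_i,S_i^\gamma)&\mbox{if $j\notin J$ and $\theta_j=(d,\gamma)$.}
\end{cases}
\]
Form $(X_i,Y_i)$ from $W_i$ and these digits as in (\ref{X}). Call the result the process $(J,\theta)$.

A countable product of mixing stationary processes is mixing, as one checks on cylinder sets. The process $(J,\theta)$ is a coordinatewise function of such a product, so it is stationary and ergodic. To find its marginal law, fix $i$, condition on $W_i$, and group the positions outside $J$ by their labels. Positions with the same label have different values of $d$. By (\ref{mask}), summed over the unused coordinates, the digits within a group are independent and uniform. Different groups are independent of each other and of the marked digits. The marginal law is therefore $P_J$.

{\em Choice of $\theta$.} Let $f_{J,n}(\theta)$ be the probability of $F_{J,n}$ for $K$ independent records of $(J,\theta)$. By Fubini's theorem it is a Borel function of $\theta$. It does not depend on the coordinates $\theta_j$ with $j\in J$.

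Suppose that the conclusion fails. Then for each $J$ the Borel sets
\[
B_{J,l}=\{\theta: f_{J,n}(\theta)\le c_0\mbox{ for all } n\ge l\},\qquad l\ge1,
\]
cover $\Theta$. Every Borel set differs from an open set by a meager set \cite[Section 8]{Ke}. Choose open sets $O_{J,l}$ so that $H=\bigcup_{J,l}(B_{J,l}\triangle O_{J,l})$ is meager.

Let $H^*$ be the set of points that differ from some point of $H$ in only finitely many coordinates. It is the union of the images of $H$ under countably many homeomorphisms, namely the finite compositions of maps that exchange two values in one coordinate. Hence $H^*$ is meager, and by Baire's theorem we may fix $\theta\notin H^*$.

For each $J$ there is an $l$ with $\theta\in B_{J,l}$, and so $\theta\in O_{J,l}$. Choose $l(J)\ge l$ so that $O_{J,l}$ contains every point that agrees with $\theta$ in the first $l(J)$ coordinates. No finite modification of $\theta$ lies in $H$. Therefore
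\begin{equation}\label{lock}
f_{J,n}(\theta')\le c_0\qquad\mbox{for all } n\ge l(J),
\end{equation}
whenever $\theta'$ differs from $\theta$ in finitely many coordinates, all beyond $l(J)$.

{\em The contradiction.} Choose $j_1>l(\emptyset)$, and then successively
\[
j_{d+1}>\max\{j_d,\,l(J_d)\},\qquad J_d=(j_1,\ldots,j_d),
\]
until the chain has length $D$. Put $n=\max_{0\le d\le D}l(J_d)$. For $t\ge1$, let $\gamma=(j_1,\ldots,j_D,t)$, and obtain $\theta^t$ from $\theta$ by changing coordinate $j_d$ to $(d,\gamma)$ for every $d$. The changes at $j_1,\ldots,j_d$ do not affect $f_{J_d,n}$, and the others lie beyond $l(J_d)$. By (\ref{lock}),
\[
f_{J_d,n}(\theta^t)\le c_0\qquad\mbox{for } d=0,\ldots,D .
\]
Realize these $D+1$ processes with the same underlying variables, using an independent set of variables for each of the $K$ records. With probability at least $p^K(1-1/t)^{Kn}$ we have $S_1^\gamma=\cdots=S_n^\gamma=0$ in every record. On this event the $D+1$ data arrays are identical. The hypothesis on the sets $F_{J,n}$ then gives
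\[
(D+1)c_0\ge v(D+1)\,p^K(1-1/t)^{Kn}.
\]
As $n$ does not depend on $t$, letting $t\to\infty$ contradicts $c_0<vp^K$. $\Box$

\medskip
In most of our applications $F_{J,n}$ is the set of data for which no guess meets a prescribed accuracy under $P_J$. If no single function can meet it for two different initial segments of a chain, then $L$ guesses serve at most $L$ segments, and we may take
\begin{equation}\label{v}
v=1-L/(D+1).
\end{equation}

\noindent{\bf Proof of Theorem \ref{t1}:} {\em (iii) implies (i).} By Proposition \ref{p1} and (\ref{two}) with $r=0$,
\[
e^*\to\|m_0-m\|^2=\sigma^2\rho .
\]
If $\rho=0$, then some $t_j$ is zero, and the error of $g_0=\bar y_n$ tends to zero. If $\rho>0$, apply (iii) along a sequence increasing strictly to $\rho$. One index $j$ occurs infinitely often, and continuity of $\psi$ gives $t_j<\rho\le t_j+\psi(\rho)$. Thus $t_js_n^2\le e^*$ for large $n$, and by (\ref{key}) the limiting error is at most $\sigma^2(\rho-t_j)\le\sigma^2\psi(\rho)$.

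{\em (i) implies (ii).} Almost every path of an elementary process is stable and has $s_n^2\to\sigma^2>0$.

{\em (ii) implies (iii).} Suppose that (iii) fails. Put $t_1=0$ and, recursively,
\[
A_j=\{\rho\in[0,1]:\rho-\psi(\rho)>t_j\},\qquad t_{j+1}=\inf A_j .
\]
Every $\rho\ge t_j$ outside $A_j$ satisfies the inequality in (iii) with index $j$. If $A_j$ were empty for some $j\le L$, then $t_1,\ldots,t_j$ would satisfy (iii). So $A_1,\ldots,A_L$ are non-empty. Choose $\rho_L\in A_L$. Going downward, use the definition of $t_d$ as an infimum to choose $\rho_{d-1}\in A_{d-1}$ below $\rho_d-\psi(\rho_d)$, for $d=L,\ldots,2$. With $\rho_0=0$ we obtain
\begin{equation}\label{gaps}
\psi(\rho_d)<\rho_d-\rho_{d-1},\qquad d=1,\ldots,L .
\end{equation}

Let $0<\eta\le1/2$, and take the following pattern with $D=L$, $N=1$ and $b=2$. The variable $W$ equals $0$ with probability $1-\eta$, equals $d$ with probability $\eta(\rho_d-\rho_{d-1})$ for $1\le d\le L$, and otherwise equals $L+1$. Put $Y=I\{W\ne0\}$. Let $S$ be uniform on $\{0,1\}^L$, with the zero vector distinguished. Let $q_d(\cdot\,|w,s)$ be the point mass at $I\{w=d\}+s_d$ modulo $2$. Then (\ref{mask}) holds, and $\sigma^2=\eta(1-\eta)$.

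Under $P_{J_d}$, some marked digit equals $1$ with probability $\eta\rho_d$, and in that case the regression function is $1$. Otherwise it equals $\eta(1-\rho_d)/(1-\eta\rho_d)\le\eta$. The explained fraction $\rho_d(\eta)$ therefore tends to $\rho_d$ as $\eta\to0$, and does not depend on the positions in the chain. For chains of length $d$, prescribe squared error at most $\sigma^2\psi(\rho_d(\eta))+\eta^2$.

Suppose that one function meets this accuracy for both $J_i$ and $J_d$, where $i<d$. Consider the set
\[
Q=\{x\in[0,1]:\xi_{j_1}=\cdots=\xi_{j_{d-1}}=0,\ \xi_{j_d}=1\}.
\]
On $Q$, both $\mu_{J_i}$ and $\mu_{J_d}$ are multiples of $\lambda$, while $m_{J_i}\le\eta$ and $m_{J_d}=1$. Also
\[
\mu_{J_d}(Q)=\eta(\rho_d-\rho_{d-1}),\qquad \mu_{J_i}(Q)=(1-\eta\rho_i)2^{i-d}\ge2^{-L-1}.
\]
The triangle inequality in $L_2$ of the uniform distribution on $Q$ yields
\[
1-\eta\le\Big(\frac{\psi(\rho_d(\eta))+\eta}{\rho_d-\rho_{d-1}}\Big)^{1/2}
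+\Big(2^{L+1}\eta\,(\max\psi+\eta)\Big)^{1/2}.
\]
By (\ref{gaps}), this is false for every $d$ once $\eta$ is small enough. Fix such an $\eta$. Given any scheme of size $L$, Lemma \ref{l2} with $K=1$ and (\ref{v}) provides an elementary process for which $P\{\Err_n>\sigma^2\psi(\rho)+\eta^2\}$ does not tend to zero. Thus (ii) fails. $\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{c1}:} For $\psi(\rho)=\alpha(1-\rho)+\beta$, a level $t$ serves the values $\rho\in[t,t']$, where $1-t=(1+\alpha)(1-t')+\beta$. By induction on $i$, an interval $[u,1]\subseteq[0,1]$ can be covered by $i$ such intervals if and only if $1-u\le\beta\sum_{l<i}(1+\alpha)^l$. Take $u=0$ and $i=L$. $\Box$

\medskip
\noindent{\bf Remark 4.} Lists do not help in unrestricted density estimation. Take $D=L$, $N=1$, $W=Y$ a fair bit, $S$ uniform on $\{0,\ldots,b-1\}^L$, and $q_d$ the point mass at $s_d$. The measures $\mu_{J_d}$ are uniform on nested sets of length $b^{-d}$, so their densities are at least $2(1-1/b)$ apart in $L_1$. Since $b$ is arbitrary, Lemma \ref{l2} shows that no finite list guarantees a limiting $L_1$ error below $1$, which is the error of the estimate zero.

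\section{Proof of Theorem \ref{t2}}

\begin{lem}\label{l3}
Let $f_0,\ldots,f_R$ be points of a Hilbert space with orthogonal increments. There are at most $L$ points of the form $(f_i+f_j)/2$ such that each $f_r$ is within squared distance $\|f_R-f_0\|^2/(4L)$ of one of them.
\end{lem}

\noindent{\bf Proof:} The numbers $u_r=\|f_r-f_0\|^2$ are non-decreasing. Divide $[0,u_R]$ into $L$ closed intervals of equal length. For each interval containing some $u_r$, let $i$ and $j$ be the first and last such indices. For $i\le r\le j$, orthogonality gives
\[
\Big\|f_r-\frac{f_i+f_j}2\Big\|^2=\frac{\|f_r-f_i\|^2+\|f_j-f_r\|^2}4=\frac{u_j-u_i}4\le\frac{u_R}{4L}.\quad\Box
\]

\noindent{\bf Proof of Theorem \ref{t2}:} Let $R_n$ be the largest $r\le n$ such that
\[
\sum_{A\in\pi_r}|\hmu_n(A)-\mu(A)|\le\frac1{r+1}.
\]
It can be computed because $\mu$ is known, and $R_n\to\infty$ by stability. Put $h=\mh_{R_n}$. For $r\le R_n$, let $h_r$ be the conditional expectation of $h$ given $\pi_r$ under $\mu$. These functions have orthogonal increments in $L_2(\mu)$. Take as guesses the midpoints supplied by Lemma \ref{l3}.

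For $A\in\pi_r$ with $r\le R_n$, we have $\int_Ah\,d\hmu_n=\hnu_n(A)$. Hence $|\int_Ah\,d\mu-\hnu_n(A)|\le1/(R_n+1)$, and so
\begin{equation}\label{hr}
\|h_r-m_r\|\to0\qquad\mbox{for each fixed } r.
\end{equation}
Similarly $\|h-h_0\|^2\le\|h-\bar y_n\|^2\le s_n^2+1/(R_n+1)$. For fixed $r$ and large $n$, therefore,
\[
\Err_n^{1/2}\le\Big(\frac{s_n^2+1/(R_n+1)}{4L}\Big)^{1/2}+\|h_r-m\| .
\]
Letting $n\to\infty$ and then $r\to\infty$ proves the upper bound.

For the lower bound we use a pattern $\Pi(N,D,a)$, with $D\le N$ and $0<a\le1/2$, which will be needed again. Let $b=2$, and let $W=(V,Y)$ be uniform on $\{0,\ldots,N-1\}\times\{0,1\}$. Let $S\in\{0,1\}$, with
\[
p=P\{S=0\}=\frac1{1+2a}.
\]
If $V\ne d-1$, then $q_d$ is uniform. If $V=d-1$, then $q_d$ gives the digit $Y$ probability $1/2+a$ when $s=0$, and probability zero when $s=1$. At most one factor in (\ref{mask}) is non-uniform, and $p(1/2+a)=1/2$, so (\ref{mask}) holds.

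For every chain, $\mu_J=\lambda$. The function $m_{J_d}$ equals $1/2+a(2\xi_{j_c}-1)$ where $V=c-1$ for some $c\le d$, and equals $1/2$ elsewhere. Thus
\begin{equation}\label{sep}
\|m_{J_i}-m_{J_d}\|^2=a^2|i-d|/N .
\end{equation}

Take $N=D=L$ and $a=1/2$. By (\ref{sep}), no function has squared error less than $1/(16L)$ for two initial segments of a chain. Lemma \ref{l2} and (\ref{v}) give a process with $\limsup_nP\{\Err_n\ge1/(16L)\}>0$. By Fatou's lemma, with positive probability $\Err_n\ge1/(16L)$ infinitely often. Almost every path on this event is stable, which gives the last assertion. $\Box$

\section{Proof of Theorem \ref{t3}}

{\em Upper bound.} The sequence is fixed, so the histograms are not random. Define
\[
\ell_r=\|\mh_r-m\|^2,\qquad \Delta_r=e_r-e^*,\qquad T_r=\ell_r+|\Delta_r| .
\]
We claim that, for every $r$,
\begin{equation}\label{drift}
\frac34\ell_r+\frac12\Delta_r\ge\frac18T_r-\frac58a_n .
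\end{equation}
For $r\ge r^*$ this holds because $\Delta_r\ge0$. For $r<r^*$ it is equivalent to $\ell_r\ge|\Delta_r|-a_n$, which follows from (\ref{two}).

Let $Z_{r,i}=(Y_i'-\mh_r(X_i'))^2-(Y_i'-m(X_i'))^2$. With $u=\mh_r(X_i')-m(X_i')$, we have $Z_{r,i}=u^2-2u(Y_i'-m(X_i'))$. Hoeffding's lemma states that $Ee^{s(Y-EY)}\le e^{s^2/8}$ for $Y\in[0,1]$. It gives
\[
E(e^{Z_{r,i}/4}|X_i')\le e^{9u^2/32},\qquad E(e^{-Z_{r,i}/4}|X_i')\le e^{-7u^2/32}.
\]
By convexity, $e^{cu^2}\le1+(e^c-1)u^2$ for $|u|\le1$. As $e^{9/32}-1<1/3$ and $1-e^{-7/32}>3/16$, it follows that
\begin{equation}\label{mgf}
Ee^{Z_{r,i}/4}\le e^{\ell_r/3},\qquad Ee^{-Z_{r,i}/4}\le e^{-3\ell_r/16}.
\end{equation}

The criterion (\ref{crit}) differs from $\Lambda_r=k^{-1}\sum_iZ_{r,i}+\Delta_r/2$ by a quantity that does not depend on $r$. By (\ref{drift}), (\ref{mgf}) and independence,
\[
Ee^{-k\Lambda_r/4}\le e^{-kT_r/32+5ka_n/32}.
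\]
The integers $\lfloor ke_r\rfloor$, $r\in{\cal R}$, are distinct. Hence $\Sigma=\sum_{r\in{\cal R}}e^{kT_r/64-k\Lambda_r/4}$ satisfies
\begin{align*}
E\Sigma&\le e^{5ka_n/32}\sum_{r\in{\cal R}}e^{-k|\Delta_r|/64}\\
&\le e^{5ka_n/32}\Big(1+2\sum_{i\ge0}e^{-i/64}\Big)\le131\,e^{5ka_n/32}.
\end{align*}
Let $r'$ be the largest element of ${\cal R}$ not exceeding $r^*$. Then $-1/k<\Delta_{r'}\le0$, and $\ell_{r'}\le1/k+a_n$ by (\ref{two}). By (\ref{mgf}),
\[
Ee^{k\Lambda_{r'}/4}\le e^{(1+ka_n)/3}.
\]
Write $T=T_{\hat r}$. Since $\Lambda_{\hat r}\le\Lambda_{r'}$, we have $e^{kT/64}\le\Sigma\,e^{k\Lambda_{r'}/4}$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{tail}
Ee^{kT/128}\le14\,e^{ka_n/4}.
\end{equation}
As $\mh_{\hat r}$ is one of the guesses, Jensen's inequality yields
\[
E\,\Err_n\le ET\le338/k+32a_n .
\]
This proves the bound when $ka_n>1$.

Now let $ka_n\le1$. Suppose first that $kT<256\log M$. Then $k|\Delta_{\hat r}|/256$ lies between $\log(M/(j+1))$ and $\log(M/j)$ for some $1\le j<M$. So one of the levels (\ref{levels}) satisfies
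\[
0\le e^*-t\le\frac{256}k\log\frac{j+1}j\le\frac{512}{k(j+1)}\le\frac{512}{kM}\,e^{kT/256},
\]
and (\ref{key}) applies to it. If instead $kT\ge256\log M$, then
\[
\Err_n\le T\le\frac{256}k\,e^{kT/256}\le\frac{256}{kM}\,e^{kT/128}.
\]
In both cases $\Err_n\le a_n+512\,e^{kT/128}/(kM)$. Taking expectations, and using (\ref{tail}) and $M\ge L/2$, completes the upper bound.

\medskip
{\em Lower bound.} Use $\Pi(N,D,1/2)$ with $D=2L$ and $N=4kL$. Let $F_{J,n}$ be the set of sequences of length $n$ for which the expected error, when the $k$ pairs have law $P_J$ and the target is $m_J$, is at least $1/(64N)$.

Fix a sequence of length $n$ and a chain $J$ of length $D$. The event that all $k$ pairs have $V\ge D$ has probability $(1-1/(2k))^k\ge1/2$. Restricted to this event, the law of the pairs is the same under $P_{J_0},\ldots,P_{J_D}$. By (\ref{sep}), whatever the guesses are, their error is at least $1/(16N)$ for more than half of the $2L+1$ targets. The expected error, averaged over these targets, is therefore at least $1/(64N)$. Thus the sequence lies in some $F_{J_d,n}$.

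Lemma \ref{l2}, with $K=1$ and $v=1/(D+1)$, gives a process with marginal law $P_J$ and $\limsup_nP(F_{J,n})>0$. As in Section 5, some stable path of this process has infinitely many initial segments in the sets $F_{J,n}$. Since $64N=256kL$, the proof is complete. $\Box$

\section{Proof of Theorem \ref{t4}}

{\em Part (a).} Apply Theorem \ref{t3} to the first record, taking as the independent pairs the first terms of the other $K-1$ records. By bounded convergence $Ea_n\to0$, and the upper bound follows.

For the lower bound take $D=2L$, $N=1$, $b=8KL$, and let $W=Y$ be a fair bit. Let $S$ consist of $D$ independent bits, each equal to $1$ with probability $1/b$. If $s_d=1$, let $q_d$ be the point mass at the digit $1-Y$. If $s_d=0$, let it be uniform on the other $b-1$ digits. Then (\ref{mask}) holds, and
\[
p^K=(1-1/b)^{KD}\ge3/4 .
\]
For $i<d$ consider
\[
Q=\{x\in[0,1]:\xi_{j_1},\ldots,\xi_{j_{d-1}}\notin\{0,1\},\ \xi_{j_d}\in\{0,1\}\}.
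\]
Its length is $(1-2/b)^{d-1}\,2/b\ge1/b$. On $Q$, the densities of $\mu_{J_i}$ and $\mu_{J_d}$ are $(b/(b-1))^i$ and $\frac12(b/(b-1))^d$, and both are at least $1/2$. Also $m_{J_i}=1/2$ and $m_{J_d}=\xi_{j_d}$ there, so
\[
\int_Q(m_{J_i}-m_{J_d})^2d\lambda\ge\frac1{4b}.
\]
By the triangle inequality, no function has squared error less than $1/(32b)$ under both laws. Now (\ref{v}) gives $v>1/2$, and Lemma \ref{l2} applies with $c_0=3/8$.

\medskip
{\em Part (b), lower bound.} Use $\Pi(L,L,a)$ with $2\sqrt{L\epsilon}<a\le1/2$. By (\ref{sep}), no function has squared error at most $\epsilon$ for two initial segments of a chain. Lemma \ref{l2} gives the lower bound $(1+2a)^{-K}/(L+1)$. Let $a$ decrease to $2\sqrt{L\epsilon}$.

\medskip
{\em Part (b), upper bound.} We refine the histogram until the records disagree, a rule reminiscent of the comparison of parallel simulations in \cite{GR}. Fix $\tau\in(\kappa,1)$. Since $(1-\tau)/(2\tau)<2\sqrt{L\epsilon}$, there are $\delta>0$ and $\epsilon'<\epsilon$ with
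\begin{equation}\label{par}
\frac{1-\tau}2+2\sqrt\delta\le2\tau\sqrt{L\epsilon'}.
\end{equation}
Compute $R_n$, $h$ and the functions $h_r$ from the first record, as in Section 5. For another record, with empirical measures $\hmu_n'$ and $\hnu_n'$, put
\[
\zeta(A)=|\hmu_n'(A)-\mu(A)|+\Big|\hnu_n'(A)-\int_Ah\,d\mu\Big| .
\]
The sum $\sum_{A\in\pi_r}\zeta(A)$ is non-decreasing in $r$. The {\em depth} of the record is the largest $r\le R_n$ for which this sum is at most $\delta$, or $-1$ if there is none. Let $R$ be the least depth among records $2,\ldots,K$. By (\ref{hr}) and the ergodic theorem, $R\to\infty$ almost surely.

If $R=-1$, guess zero. Otherwise let $r_0$ be the least $r\le R$ with $\|h_R-h_r\|^2\le4L\epsilon'$, and take the guesses that Lemma \ref{l3} supplies for $h_{r_0},\ldots,h_R$.

Condition on the first record. The $K-1$ depths are then independent and identically distributed. Let $u(r)$ be the probability that a given one is at least $r$. If $r_1$ is the least $r$ with $u(r)<\tau$, then
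\begin{equation}\label{depth}
P\{u(R)<\tau\}=P\{R\ge r_1\}=u(r_1)^{K-1}\le\tau^{K-1}.
\end{equation}

Still conditioning on the first record, consider any $r\ge0$ with $u(r)\ge\tau$. For $A\in\pi_r$, let $\bar\zeta(A)=E\,[\zeta(A)I\{\mbox{depth}\ge r\}]$, so that $\sum_A\bar\zeta(A)\le\delta$. The measures $\hnu_n'$ and $\hmu_n'-\hnu_n'$ are non-negative. By stationarity and independence their means are $\nu$ and $\mu-\nu$. Restricting these means to the event that the depth is at least $r$, we obtain
\[
\nu(A)\ge\tau\int_Ah\,d\mu-\bar\zeta(A),\qquad
\mu(A)-\nu(A)\ge\tau\int_A(1-h)\,d\mu-\bar\zeta(A).
\]
On each cell $A$ of positive measure it follows that
\[
\Big|\tau h_r-m_r+\frac{1-\tau}2\Big|\le\frac{1-\tau}2+\min\Big\{1,\frac{\bar\zeta(A)}{\mu(A)}\Big\}.
\]
The last term, as a function of $x$, has norm at most $\sqrt\delta$. For $s\le r$, the function $\tau h_s$ is the nearest $\pi_s$-measurable function to $\tau h_r$. Therefore
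\begin{equation}\label{near}
\tau\|h_r-h_s\|\le\Big\|\tau h_r-m_s+\frac{1-\tau}2\Big\|
\le\frac{1-\tau}2+\sqrt\delta+\|m-m_s\| .
\end{equation}

Fix $s$ with $\|m-m_s\|<\min\{\sqrt\delta,\ \sqrt\epsilon-\sqrt{\epsilon'}\}$. Suppose that $R\ge s$ and $u(R)\ge\tau$. Then (\ref{par}) and (\ref{near}) show that $s\ge r_0$, so some guess is within distance $\sqrt{\epsilon'}$ of $h_s$. By (\ref{hr}), with probability tending to one we have both $R\ge s$ and $\|h_s-m\|<\sqrt\epsilon-\sqrt{\epsilon'}$. Together with (\ref{depth}) this gives
\[
\limsup_{n\to\infty}P\{\Err_n>\epsilon\}\le\tau^{K-1}.
\]
The scheme does not depend on the process, and $\tau$ may be taken arbitrarily close to $\kappa$. $\Box$

\end{document}
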